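# Differential Clustering at the Kesten–Stigum Threshold on Unknown Sparse Backgrounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential clustering seeks a grouping that is present in one graph and absent from another. We ask what it costs not to know the structure that the two graphs share. Our graphs have independent edges, bounded expected degrees and edge probabilities tending to zero. Nothing is assumed about rank, eigengaps or expansion.

Suppose that one graph is sampled from an unknown background, and the other from the same background after a uniformly random split into two groups with known contrast $\theta$. We prove that co-membership, averaged over pairs weighted by the background, can be predicted better than chance if and only if $\theta^2\rho>1$, where $\rho$ is the growth rate of walks in the background. Above this threshold a polynomial-time algorithm succeeds without knowing the background. At or below it, even an oracle that knows the background fails. If the background has equal row sums, we also come arbitrarily close to the oracle's optimal accuracy. The reference graph may be sparser by any known constant factor, but it cannot be omitted.

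For general pairs of such graphs, we give a guarantee for spectral objectives such as that of DiSC. It is stated relative to any bounded vector in the part of the second graph's population spectrum that lies above the Kesten–Stigum level.

## 1 Introduction

When the same features are measured under two conditions, each condition yields a graph on the features. Much of the structure is common to both graphs: nearby pixels are correlated, and genes take part in programs unrelated to the condition. Sristi, Mishne and Jaffe (2022) proposed DiSC to find the groups that are specific to one condition. It projects the leading eigenvectors of one graph out of the other. The method is meant to be model-free, but its guarantee covers two dense block models with two and three blocks, and it needs the number of eigenvectors to be removed. This leaves open how well differential groups can be found when the shared structure is unknown and arbitrarily complicated. We study this question for sparse graphs.

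Two lines of work are relevant. The first compares graphs. Koutis, Miller and Peng (2014) prove a Cheeger inequality for a pair of graphs, and Ghoshdastidar et al. (2020) obtain minimax rates for testing whether two random graphs have the same law. Neither gives a sharp threshold for recovering groups.

The second line concerns one sparse graph. Decelle et al. (2011) predicted that two communities become recoverable at the Kesten–Stigum threshold. This was proved by Mossel, Neeman and Sly (2015, 2018) and Massoulié (2014), and extended to degree-corrected models by Gulikers, Lelarge and Massoulié (2017). Mossel, Neeman and Sly (2016) and Yu and Polyanskiy (2024) determined the optimal accuracy.

The results closest to ours go beyond block models. Stephan and Massoulié (2022) allow a mean matrix of rank $n^{o(1)}$ with entries at most $n^{-1+o(1)}$, and recover eigenvectors of isolated eigenvalues. Abbe, Li and Sly (2023) treat a fixed bounded graphon with simple leading eigenvalues. Bandeira et al. (2024) handle very general variance profiles, but need at least polylogarithmic degrees. Latent geometry as an obstacle to spectral clustering is studied by Avrachenkov, Sibemberg and Van Werde (2026). A spatial background of slowly growing range already lies outside these bounded-degree theorems, since it has almost linearly many large eigenvalues and no gap between them.

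We assume independent edges, bounded expected degrees and vanishing edge probabilities. Under these assumptions we prove three results.

1. Let the second graph have expected degrees at most $d$, and let $\mu>\sqrt d$. For a continuous spectral objective of the two mean matrices, we efficiently attain in expectation, up to $\varepsilon$, a fraction $1-d/\mu^2$ of the value of any bounded unit vector spanned by population eigenvectors of the second graph with eigenvalues of modulus at least $\mu$ (Theorem 1).
2. For a random two-group split, we find the exact recovery threshold on every background. We reach it in polynomial time without knowing the background (Theorem 2).
3. On backgrounds with equal row sums, we match the accuracy of an unrestricted estimator that knows the background, up to any $\varepsilon$ (Theorem 3).

Subtracting the graphs loses a constant factor. On a constant background of degree $d$, with a reference graph of relative density $\tau$, the Kesten–Stigum condition for the difference matrix is $\theta^2d>1+1/\tau$. Ours is $\theta^2d>1$ for every $\tau>0$.

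The main idea is to avoid bounding the top of the noise spectrum. A second-moment calculation at constant depth gives a convex set of small entropy that contains a noisy, nearly unbiased copy of the signal. A small fraction of held-out edges then evaluates the objective uniformly over this set.

Several ingredients are borrowed. Self-avoiding path matrices come from Massoulié (2014), and flow-weighted majorities from Evans et al. (2000); see also Cai, Liang and Rakhlin (2017). Held-out edges are used by Hopkins and Steurer (2017) and Abbe, Li and Sly (2023). Convex programs based on short walks or outlying eigenspaces appear in Banks, Mohanty and Raghavendra (2021) and Mohanty, Raghavendra and Wu (2024). Basak and Mukherjee (2017) exploit the low entropy of the image of a matrix with small Frobenius norm. Our impossibility proof is an information-percolation argument in the spirit of Abbe and Boix-Adserà (2020).

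Section 2 defines the models, and Section 3 presents the method and the theorems. Section 4 gives examples and Section 5 discusses limitations. The lemmas are proved in the appendix.

## 2 Problem formulation

We observe graphs $G_A,G_B$ on $n$ nodes and let $n\to\infty$. All edges are independent, with probabilities given by matrices $M_A,M_B$.

A sequence of matrices is **$D$-diffuse** if they are symmetric and nonnegative, have zero diagonal and row sums at most $D$, and their largest entry tends to zero. The convergence may be arbitrarily slow. We write $\kappa$ for the largest entry of the diffuse matrices under discussion.

**Notation.** Inner products, vector norms and traces are normalized:
$$\langle x,y\rangle=\tfrac1n\sum_i x_iy_i,\qquad \|x\|_p^p=\tfrac1n\sum_i|x_i|^p,\qquad \operatorname{tr}X=\tfrac1n\sum_iX_{ii}.$$
We put $\|x\|=\|x\|_2$, and $\|F\|$ is the spectral norm. Products and functions of vectors act entrywise. The diagonal of $X$ is the vector $\operatorname{diag}X$, and $\operatorname{Diag}(x)$ is the diagonal matrix of $x$. "Whp" means with probability tending to one.

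**Spectral scores.** A spectral score is a symmetric matrix $F$ given by a fixed formula in $M_A,M_B$ that vanishes at $M_A=M_B=0$. The formula may use linear combinations, products and continuous functions of symmetric matrices.

For example, let $Q=g(M_A)$ be a continuous cutoff that removes the leading eigenvectors of $M_A$. Then $QM_BQ$ is the population version of the operator analyzed by Sristi et al. If $f$ is another continuous cutoff with $f(0)=0$, the score $f(QM_BQ)$ measures overlap with the leading differential vectors.

**The splitting model.** Let $M$ be an unknown $D$-diffuse *background* and let $\sigma$ be uniform on $\{\pm1\}^n$. For known constants $0<\theta<1$ and $\tau>0$, the graphs are drawn given $\sigma$ with
$$M_A=\tau M,\qquad M_B(i,j)=M_{ij}(1+\theta\sigma_i\sigma_j).$$
We assume that the limits $w_t=\lim_n\langle\mathbf 1,M^t\mathbf 1\rangle$ exist, as they always do along a subsequence, and that $w_1>0$. The growth rate of walks is
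$$\rho=\sup_{t=2,4,\dots}w_t^{1/t}.$$
If $M\mathbf 1=d\mathbf 1$, then $\rho=d$. An estimate $\hat\sigma\in\{\pm1\}^n$ is judged by its overlap
$$\operatorname{ov}(\hat\sigma)=\frac{\sum_{i,j}M_{ij}\,\hat\sigma_i\hat\sigma_j\,\sigma_i\sigma_j}{\sum_{i,j}M_{ij}}.$$
For a constant background this is the usual $\langle\hat\sigma,\sigma\rangle^2+o(1)$. Some weighting of pairs is needed in general, since relative signs of different components of $M$ cannot be identified.

## 3 Filtering and validation

### 3.1 A graph cut view

In the splitting model put
$$H=(M_B-M_A/\tau)/\theta=\operatorname{Diag}(\sigma)M\operatorname{Diag}(\sigma).$$
Then $\operatorname{ov}(\hat\sigma)=\langle\hat\sigma,H\hat\sigma\rangle/\langle\mathbf 1,M\mathbf 1\rangle$. Since $\langle\sigma,M\sigma\rangle=o_P(1)$, the weights of the cut defined by $\hat\sigma$ satisfy
$$\operatorname{cut}_{M}(\hat\sigma)-\operatorname{cut}_{M_B}(\hat\sigma)=\tfrac{\theta n}{4}\big(w_1\operatorname{ov}(\hat\sigma)+o_P(1)\big).$$
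Maximizing the overlap thus means finding a cut that is light under one condition and heavy under the other, which is the aim behind DiSC.

With $O(n)$ edges we cannot expect to evaluate all $2^n$ cuts accurately. We can evaluate $e^{cn}$ candidates if $c$ is small, so we first narrow the search.

### 3.2 A convex approach to differential vectors

Give every observed edge an independent uniform mark in $[0,1]$. For a constant $\beta<1$, the *training graph* $G_0$ consists of the edges of $G_B$ with marks at most $\beta$. A *fresh batch* of length $\eta$ consists of the edges of $G_A$, or of $G_B$, whose marks lie in the next unused interval of length $\eta$.

A *filter* is an $n\times n$ matrix $Z$ computed from $G_0$. It defines the convex set
$$\mathcal X(Z,\delta,K)=\Big\{X=[Z,\delta I]\,U\,[Z,\delta I]^T:\ U\succeq0,\ \sum_{a=1}^{2n}U_{aa}\le2n,\ \max_iX_{ii}\le K^2\Big\}.$$
A *$(\delta,K)$-witness* is a vector $x$ with $\|x\|_\infty\le K$ and $\|x-Zu\|\le\delta$ for some $\|u\|\le1$. Every witness satisfies $xx^T\in\mathcal X$.

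The *sign rounding* of a positive semidefinite matrix with spectral decomposition $X=\sum_a\lambda_ae_ae_a^T$ is $y=\sum_a\pm\sqrt{\lambda_a}e_a$, with independent fair signs. It satisfies
$$\mathbb E\,yy^T=X,\qquad \sum_iy_i^2=\sum_iX_{ii},\qquad \mathbb E(c^Ty)^4\le3(c^TXc)^2\quad\text{for all }c.\tag{1}$$

Call a matrix *accessible* if it is built from $I,M_A,M_B$ by a fixed number of linear combinations, products and operations $F\mapsto\operatorname{Diag}(\operatorname{diag}FXF^T)$. In the last operation, $X$ is a previously computed matrix whose entries are bounded by a constant.

> **Algorithm 1.**
> **Input:** $G_A,G_B$, the formula of an accessible matrix $F$, and constants $\beta,\ell,\delta,K,\Gamma$.
> 1. Compute a filter $Z$ from the paths of length $\ell$ in $G_0$.
> 2. Compute an estimate $\hat F$ of $F$ from fresh batches.
> 3. Maximize $\operatorname{tr}\hat FX$ over $X\in\mathcal X(Z,\delta,K)$ with $\operatorname{tr}X\le\Gamma$.
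> 4. Return the maximizer $X$ and its sign rounding $y$.

The filters are defined in Sections 3.3 and 3.4, and $\hat F$ in Appendix A.3. The convex program can be solved to within $1/n$ in polynomial time, and we ignore this error.

### 3.3 Two arbitrary sparse random graphs

**Step 1.** Held-out edges evaluate the objective on all of $\mathcal X$ at once.

**Lemma 1.** *Let $M_A,M_B$ be diffuse, let $F$ be accessible, and let $\varepsilon,\Gamma>0$. Fix any positive total length for the batches. There are a polynomial-time estimate $\hat F$ and $\delta_0>0$ with the following property. For all $0<\delta\le\delta_0$ and all $K$, there is $\zeta>0$ such that, if $\operatorname{tr}ZZ^T\le\zeta$, then whp*
$$|\operatorname{tr}(\hat F-F)X|\le\varepsilon\quad\text{for all }X\in\mathcal X(Z,\delta,K)\text{ with }\operatorname{tr}X\le\Gamma .$$
*The constants depend on $M_A,M_B$ only through the bounds on their row sums.*

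On this event the output of Algorithm 1 satisfies
$$\operatorname{tr}FX\ge\langle x,Fx\rangle-2\varepsilon\quad\text{for every witness }x\text{ with }\|x\|^2\le\Gamma.\tag{2}$$

**Step 2.** We construct a witness. Let $M_A$ be $D$-diffuse and $M_B$ be $d$-diffuse, with $d\le D$. Let $\Pi$ project onto the eigenvectors of $M_B$ whose eigenvalues have modulus at least $\mu$. Consider deterministic vectors $v$ with
$$\|v\|\le1,\qquad\|v\|_\infty\le K_0,\qquad\|v-\Pi v\|\to0.\tag{3}$$
Let $Z_t(i,j)$ count the self-avoiding paths of length $t$ from $i$ to $j$ in $G_0$.

**Lemma 2.** *Suppose that $\lambda=d/(\beta\mu^2)<1$ and that $v$ satisfies (3). For every $\delta>0$ there is $K$ such that, for each sufficiently large fixed $\ell$, the filter $Z=Z_\ell/(\beta\mu)^\ell$ has the following properties whp. First, $\operatorname{tr}ZZ^T\le2\lambda^\ell$. Second, there is a $(\delta,K)$-witness $x$ with*
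$$\|x\|^2\le\frac1{1-\lambda},\qquad\|M_A(x-v)\|\le 2D\delta,\qquad\|M_B(x-v)\|\le2D\delta .$$
*Both $K$ and the required size of $\ell$ depend only on $\delta,K_0,d,\mu,\beta$.*

**Step 3.** Since $K$ does not depend on $\ell$, the two lemmas can be combined.

**Theorem 1.** *Let $M_A$ be $D$-diffuse and $M_B$ be $d$-diffuse. Fix a spectral score $F$ and constants $\mu>\sqrt d$, $K_0$ and $\varepsilon>0$. There is a randomized polynomial-time algorithm, depending only on these constants and the formula of $F$, whose output satisfies $\|\hat v\|\le1$ and*
$$\mathbb E\langle\hat v,F\hat v\rangle\ \ge\ \Big(1-\frac d{\mu^2}\Big)\langle v,Fv\rangle-\varepsilon-o(1)$$
*for every sequence $v$ satisfying (3).*

*Proof.* By the Weierstrass theorem, $F$ is within $\varepsilon$ in spectral norm of a fixed symmetric polynomial in $M_A,M_B$ without constant term. We may therefore assume that $F$ is such a polynomial.

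Choose $\beta<1$ so that $\lambda<1$ and $\lambda\le d/\mu^2+\varepsilon$. Put $\Gamma=1/(1-\lambda)$. Every monomial of $F$ ends in $M_A$ or $M_B$, so the witness of Lemma 2 satisfies
$$|\langle x,Fx\rangle-\langle v,Fv\rangle|=|\langle x+v,F(x-v)\rangle|\le C\delta,$$
with $C$ independent of $\delta,K,\ell$.

Choose in turn $\delta\le\min(\delta_0,\varepsilon/C)$, then $K$ from Lemma 2, then $\zeta$ from Lemma 1, and finally a large $\ell$ with $2\lambda^\ell\le\zeta$. By (2), whp $\operatorname{tr}FX\ge\langle v,Fv\rangle-3\varepsilon$.

Output $\hat v=y/\sqrt\Gamma$. By (1), $\|\hat v\|\le1$ and $\mathbb E\langle\hat v,F\hat v\rangle=(1-\lambda)\mathbb E\operatorname{tr}FX$. Since $\|F\|$ is bounded, rescaling $\varepsilon$ finishes the proof. ∎

No signal-strength condition is placed on $M_A$. In particular, we never need to estimate its eigenvectors in order to remove them.

### 3.4 A split on an unknown background

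We now turn to the splitting model. The largest row sum is too crude here, because the threshold is governed by $\rho$.

**Step 1.** For $0<a\le1$ define vectors
$$q_0=\mathbf 1,\qquad q_{t+1}=\mathbf 1-\exp(-aMq_t).\tag{4}$$
This is the survival recursion of a multitype Poisson branching process (see Bollobás, Janson and Riordan, 2007). It controls both sides of the threshold.

**Lemma 3.** *(a) If $a\rho\le1$, then $\lim_t\limsup_n\|q_t\|=0$.*

*(b) If $a^kw_k>D+2$ for an even $k$, then $\langle q_t,Mq_t\rangle\ge c(k,D)>0$ for all $t$ and all large $n$.*

**Step 2.** Let $T_i$ be the following labelled tree. Its root has type $i$ and a uniform label. A node of type $u$ has, independently for each $v$, a Poisson$(M_{uv})$ number of children of type $v$. Each child copies its parent's label with probability $\theta$, and otherwise receives a fresh uniform label.

Let $\alpha_t(i)$ be the expected modulus of the posterior mean of the root label, given the tree and its labels at depth $t$.

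**Lemma 4.** *For fixed $t\ge1$, every estimator, even one that knows $M$, satisfies*
$$\mathbb E\operatorname{ov}(\hat\sigma)\le\langle\alpha_t,M\alpha_t\rangle/w_1+o(1).$$
*Moreover $\alpha_t^2\le q_t$, where $q_t$ is given by (4) with $a=\theta^2$.*

For the algorithm we use a *flow filter*. The ball of radius $\ell$ around a node consists of all edges that meet nodes at distance less than $\ell$ from it. Those nodes are called *interior*. Fix $0<b<\theta^2$. If the ball of radius $\ell$ around $i$ in $G_0$ is not a tree, row $i$ of $Z$ is zero. Otherwise set $s(u)=1$ at depth $\ell$, and
$$s(u)=\min\Big(1,\ b\sum_{v\text{ child of }u}s(v)\Big)$$
at smaller depths. Send a flow of strength $s(i)$ down from $i$, dividing it at each node in proportion to the children's values of $s$. For $j$ at depth $\ell$, let $Z_{ij}$ be $\theta^{-\ell}$ times the flow reaching $j$. The other entries are zero.

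**Lemma 5.** *Suppose that $\theta^{2k}w_k>D+3$ for an even $k$. There are $\beta,b,\Gamma$ and $c>0$, depending only on $\theta,D,k$ and with $\beta\theta^2\rho>1$, such that the following holds for all $\delta,\zeta>0$. For a sufficiently large fixed $\ell$, the flow filter has $\operatorname{tr}ZZ^T\le\zeta$, and whp it has a $(\delta,\Gamma/\delta)$-witness $x$ with*
$$\|x\|_4^2\le\Gamma,\qquad\|M(\sigma x-\phi)\|\le2D\delta .$$
*Here $\phi\in[0,1]^n$ is deterministic and $\langle\phi,M\phi\rangle\ge c$. If $M$ has equal row sums, a constant multiple of the filter has these properties with $\phi=\mathbf 1$.*

**Step 3.** The two bounds meet.

**Theorem 2.** *Consider the splitting model with any $D$-diffuse background.*

*(i) If $\theta^2\rho\le1$, then every estimator, even one that knows $M$, has $\limsup_n\mathbb E\operatorname{ov}(\hat\sigma)\le0$.*

*(ii) If $\theta^2\rho>1$, then $\theta^{2k}w_k>D+3$ for some even $k$. There are a randomized polynomial-time algorithm and a constant $c'>0$, both depending only on $\theta,\tau,D,k$, with $\liminf_n\mathbb E\operatorname{ov}(\hat\sigma)\ge c'$.*

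*Proof.* (i) We have $\langle\alpha_t,M\alpha_t\rangle\le D\|\alpha_t\|^2\le D\|q_t\|$. Apply Lemma 4 and then Lemma 3(a).

(ii) Some even $t$ has $\theta^{2t}w_t>1$. Jensen's inequality for the spectral measure of $M$ at $\mathbf 1$ gives $w_{jt}\ge w_t^j$, so $k$ exists.

Run Algorithm 1 with $F=H$ and the flow filter. The witness of Lemma 5 has
$$\langle x,Hx\rangle=\langle\sigma x,M(\sigma x)\rangle\ge c-2D\delta(\sqrt\Gamma+1).$$
Take $\varepsilon$ and then $\delta$ small, put $K=\Gamma/\delta$, and take $\ell$ large. By (2), whp $\operatorname{tr}HX\ge c/2$.

Let $\bar y$ be $y$ with its entries clipped to $[-K',K']$. By (1), $\mathbb E\|y-\bar y\|^2\le3K^4/K'^2$. Hence $\mathbb E\langle\bar y,H\bar y\rangle\ge c/4-o(1)$ for a large constant $K'$. Draw independent signs $\hat\sigma_i$ with means $\bar y_i/K'$. Since $H$ has zero diagonal, $\mathbb E\operatorname{ov}(\hat\sigma)\ge c/(4DK'^2)-o(1)$. ∎

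### 3.5 Optimal accuracy

Suppose now that $M\mathbf 1=d\mathbf 1$ and $\theta^2d>1$, and take $D=d$. Each $T_i$ is then a Poisson$(d)$ Galton–Watson tree. The numbers $\alpha_t(i)$ do not depend on $i$, and they decrease to a limit $\alpha=\alpha(d,\theta)$. Put
$$P=M/d,\qquad S=H/d,\qquad\mathcal E(m)=\langle m,(I-P)m\rangle=\tfrac1{2n}\sum_{i,j}P_{ij}(m_i-m_j)^2.$$
For a vector $y$, its *field* $m=P(\sigma y)$ records its local correlation with $\sigma$. We have $Sy=\sigma m$ and $\langle y,(S^2-S^3)y\rangle=\mathcal E(m)$.

**Step 1.** Without expansion, one run of Algorithm 1 might succeed on only part of the graph. Repeated runs give a field that is nonzero almost everywhere and varies slowly.

**Lemma 6.** *For every $\varepsilon>0$, using batches of total length at most $(1-\beta)/2$, one can compute in polynomial time $X\succeq0$ with $\|\operatorname{diag}X\|\le\Gamma$ such that whp*
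$$\|\operatorname{diag}(SXS)-\mathbf 1\|\le\varepsilon,\qquad\operatorname{tr}(S^2-S^3)X\le\varepsilon .$$
*Here $\beta$ and $\Gamma$ come from Lemma 5 and do not depend on $\varepsilon$.*

**Step 2.** We amplify this information. Draw $y\sim N(0,X)$ and let $m$ be its field. Take one last batch of length $\eta=(1-\beta)/2$ from each graph, with adjacency matrices $W_A',W_B'$, and put
$$\xi=(W_B'-W_A'/\tau)\,y/(\eta\theta d).$$
Suppose that the ball of radius $k+h$ around $i$ in $G_B$ is a tree. For $u$ at depth $k$, let $\mathcal D_u$ be the set of its descendants $h$ levels lower that are reached from $u$ through edges of $G_0$. Define
$$z_u=(\beta d\theta)^{-h}\sum_{j\in\mathcal D_u}\xi_j,\qquad\omega_u^h=(\beta d\theta)^{-h}\sum_{j\in\mathcal D_u}\sigma_j .$$
The first of these is computable from the data.

**Lemma 7.** *Fix $k$ and let $i$ be a uniform node. As $n\to\infty$, then $\varepsilon\to0$, then $h\to\infty$, the law of $m_i$ tends to $N(0,1)$, $\mathbb E\,\mathcal E(m)\to0$, and $\max_u|z_u-m_i\omega_u^h|\to0$ in probability.*

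**Step 3.** We finish with belief propagation, as Mossel, Neeman and Sly (2016) do for the block model. We use Theorem 4 of Yu and Polyanskiy (2024), in the following form. On a Poisson Galton–Watson tree with $0<\theta<1$, observe the labels at depth $k$ through independent copies of a nontrivial symmetric channel. As $k\to\infty$, the law of the root's log-likelihood ratio converges weakly to a limit that does not depend on the channel. In particular, the expected modulus of the posterior mean tends to $\alpha$.

**Theorem 3.** *Consider the splitting model with a diffuse background satisfying $M\mathbf 1=d\mathbf 1$ and $\theta^2d>1$. Every estimator, even one that knows $M$, has $\limsup_n\mathbb E\operatorname{ov}(\hat\sigma)\le\alpha^2$. For every $\varepsilon'>0$ there is a randomized polynomial-time algorithm, depending only on $d,\theta,\tau,\varepsilon'$, with*
$$\liminf_n\mathbb E\operatorname{ov}(\hat\sigma)\ge\alpha^2-\varepsilon'.$$

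*Proof.* The upper bound is Lemma 4 with $t\to\infty$.

On the tree, $\omega_u^h$ is the martingale of Kesten and Stigum (1966). Since $\beta d\theta^2>1$, it converges in $L^2$ to a limit $\omega_u$ with $\mathbb E[\omega_u\mid\sigma_u]=\sigma_u$.

The channel $\sigma_u\mapsto\operatorname{sgn}\omega_u\in\{-1,0,1\}$ is symmetric, and we check that it is nontrivial. Use the same tree, copying decisions and fresh labels for both values of $\sigma_u$. This gives limits $\omega^+\ge\omega^-$. Condition on $u$ having exactly $r$ children in $G_0$, all of which copy its label. Then $\beta d\theta\,\omega^\pm$ is a sum of $r$ independent, identically distributed variables of mean $\pm1$. For large $r$ we get $\omega^+>0>\omega^-$ with positive probability. Hence $\mathbb E\,\sigma_u\operatorname{sgn}\omega_u>0$.

Let $\Phi$ be the sign of the root's posterior mean in a tree of depth $k$ whose last level is observed through this channel. It is an odd function of the observations. Write $\operatorname{sgn}_\gamma z=\operatorname{sgn}(z)1\{|z|>\gamma\}$, and put
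$$\hat\sigma_i=\Phi\big((\operatorname{sgn}_\gamma z_u)_u\big),\qquad\sigma_i^*=\Phi\big((\operatorname{sgn}_\gamma\omega_u^h)_u\big).$$
Both are zero if the ball is not a tree. The algorithm outputs $\hat\sigma$ with zeros replaced by independent fair signs, which does not change the expected overlap.

Take the limits of Lemma 7 and then let $\gamma\to0$. By that lemma and the tree approximation (Lemma 9), with probability tending to one we have $\gamma^{1/4}\le|m_i|\le\gamma^{-1/4}$, and every $u$ at depth $k$ satisfies
$$|\omega_u^h|\notin(\gamma^2,\gamma^{1/2}),\qquad|z_u-m_i\omega_u^h|\le\gamma^2 .$$
For small $\gamma$, these imply $\operatorname{sgn}_\gamma z_u=\operatorname{sgn}(m_i)\operatorname{sgn}_\gamma\omega_u^h$. Thus $\hat\sigma_i=\operatorname{sgn}(m_i)\sigma_i^*$.

Now draw a pair $(i,j)$ with probability $P_{ij}/n$. Both marginals are uniform, and $\mathbb E(m_i-m_j)^2=2\mathbb E\,\mathcal E(m)\to0$. So $m_i$ and $m_j$ have the same sign with probability tending to one, and
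$$\mathbb E\operatorname{ov}(\hat\sigma)-\mathbb E[\sigma_i^*\sigma_i\,\sigma_j^*\sigma_j]\to0.$$
By Lemma 9, the last expectation is asymptotically the square of $\mathbb E\,\sigma^*_i\sigma_i$ computed on the tree. There, $\operatorname{sgn}_\gamma\omega_u^h\to\operatorname{sgn}\omega_u$ in probability. So this quantity tends to the expected modulus of the posterior mean for our channel, which tends to $\alpha$ as $k\to\infty$.

It remains to fix the constants $k,\gamma,h,\varepsilon$, in this order. None of the estimates used to choose them depends on $M$ beyond $d$. ∎

## 4 Examples

### 4.1 Two block models

Take the model of Sristi et al. at bounded degree. The blocks have sizes $l,l+s$ in $G_A$ and $l,l,s$ in $G_B$, where $s<l$ are fixed fractions of $n$. The edge probabilities are $p=p_0/n$ within blocks and $q=q_0/n<p$ between them.

Let $v$ be the unit vector that is constant on each of the two new blocks, vanishes elsewhere and sums to zero. Up to $o(1)$, the block-constant eigenvectors of both mean matrices have eigenvalues at least $(p-q)s$, and all other eigenvalues vanish. For a suitable cutoff $g$, the score $g(M_B)-g(M_A)$ is therefore the projection onto $v$. Theorem 1 gives
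$$\mathbb E\langle\hat v,v\rangle^2\ge1-\frac{pl+q(l+s)}{(p-q)^2s^2}-\varepsilon-o(1).$$

### 4.2 Spatial backgrounds

Place the nodes on a ring in an unknown order. Give weight $d/(2r_n)$ to each pair at distance at most $r_n$, where $r_n\to\infty$ arbitrarily slowly. This background has order $n/r_n$ eigenvalues close to $d$. By Theorems 2 and 3, the threshold is still $\theta^2d=1$, and the optimal overlap $\alpha^2$ is that of the ordinary block model. The same holds if the ring is replaced by any regular graph of diverging degree.

### 4.3 A split confined to a region

Suppose that $\sigma_i=0$ outside an unknown deterministic set $C$, and that $\sum_{i\in C,\,j\notin C}M_{ij}=o(n)$. Let $M_C$ agree with $M$ on $C\times C$ and vanish elsewhere. If $M_C$ meets the assumptions of Section 2, then Theorem 2 holds with $w_t$, $\rho$ and the overlap computed from $M_C$. The algorithm is unchanged.

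Indeed, edges not contained in $C$ are independent of the labels, which gives (i). For (ii), we have $H=\operatorname{Diag}(\sigma)M_C\operatorname{Diag}(\sigma)$, and the bound on $\operatorname{tr}ZZ^T$ is deterministic. The witness in Lemma 5 is a clipping of $Z\sigma$. This vector has bounded entries, and only $o_P(n)$ of them change when the edges not contained in $C$ are deleted.

### 4.4 The reference graph is necessary

Draw independent uniform sign vectors $\sigma^1,\dots,\sigma^k$, and let $G_B$ have edge probabilities $\frac dn\prod_a(1+\theta\sigma_i^a\sigma_j^a)$. For each $h\le k$ this is a splitting model with labels $\sigma^h$. Its background is formed by the other factors and has row sums $d+o_P(1)$, uniformly over the rows. With $\sigma^J=\prod_{a\in J}\sigma^a$, the corresponding overlap is
$$\sum_{J\ni h}\theta^{|J|-1}\langle\hat\sigma,\sigma^J\rangle^2+o_P(1).$$
The vectors $\sigma^J$ are asymptotically orthonormal, and $j\theta^{j-1}\le1/(1-\theta)$. So the average of these overlaps over $h$ is at most $1/(k(1-\theta))+o_P(1)$.

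Given an estimator that sees only $G_B$, fix a suitable $h$ and suitable values of the other sign vectors, and let $k$ grow slowly with $n$. This yields a deterministic diffuse background with $\rho=d$ on which its expected overlap is at most $o(1)$, however large $\theta^2d$ is.

## 5 Discussion and future work

In the sparse splitting model, a reference graph of any fixed relative density is as good as full knowledge of the background. This holds for the threshold on every diffuse background, and for the accuracy when the row sums are equal.

The results have limitations. Edges are independent, whereas a kernel graph computed from finitely many samples has dependent weights. Degrees are bounded and signals are spread over linearly many nodes, so the dense regime with sublinear groups studied by Sristi et al. is not covered. The constants in the algorithm are large, and we make no claim about its practical speed. We do not know whether the oracle's accuracy can be matched efficiently when the row sums are unequal.

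## A Proofs of Lemmas 1–7

### A.1 Preliminaries

**Nets.** By Sudakov's inequality (Vershynin, 2018, Section 7.4), the set $\{Zu:\|u\|\le r\}$ has a $\delta$-net of size at most
$$\exp\big(Cnr^2\delta^{-2}\operatorname{tr}ZZ^T\big).\tag{5}$$

**Concentration.** Let $f$ be a function of independent Bernoulli variables whose means sum to at most $V$. If changing one variable changes $f$ by at most $c$, then (McDiarmid, 1998)
$$\Pr(|f-\mathbb Ef|>t)\le2\exp\Big(-\frac{t^2}{2c^2V+2ct/3}\Big).\tag{6}$$

**Clipping.** Clipping at level $K$ is the nearest-point map onto $[-K,K]^n$. It is 1-Lipschitz, increases no $\|\cdot\|_p$, and moves $x$ by at most $\|x\|_4^2/K$.

**Ideal batches.** Consider a graph with mean $N$ and the mark interval $(t,t+\eta]$. Draw an *ideal batch* with independent edges of probabilities $\eta N_{ij}/(1-tN_{ij})$, independently of the past. Deleting the edges that already have earlier marks gives a batch with the correct conditional law. We use this coupling throughout. The expected number of deleted edges is $O(\kappa n)$. In the splitting model we condition on $\sigma$ when using it.

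### A.2 Auxiliary lemmas

**Lemma 8.** *Let $G$ have a diffuse mean matrix $N$, and let $Z_t$ count its self-avoiding paths. Fix $s,t$.*

*(a) A sum of bounded deterministic weights over the copies in $G$ of a fixed connected graph, divided by $n$, has bounded mean and variance $O(1/n)$. Sizes of balls of fixed radius have bounded second moments.*

*(b) For deterministic $f,g$,*
$$\mathbb E\langle Z_sf,Z_tg\rangle=\sum_{a=0}^{\min(s,t)}\big\langle N^a\mathbf 1,(N^{s-a}f)(N^{t-a}g)\big\rangle+O(\kappa)(\|f\|^2+\|g\|^2).$$

*(c) $\mathbb E\operatorname{tr}Z_t^2\le\langle\mathbf 1,N^t\mathbf 1\rangle+O(\kappa)$.*

*(d) If $f$ is deterministic with bounded entries and $N'$ is diffuse, then $\mathbb E\|N'(Z_tf-N^tf)\|^2\to0$.*

*Proof.* Take a fixed connected graph with any choice of root. Sum the product of the entries of $N$ along its edges over all maps into $\{1,\dots,n\}$ that send the root to a given node. Summing along a spanning tree shows that the result is $O(1)$. It is $O(\kappa)$ if the graph has a cycle. Non-injective maps contribute $O(\kappa)$, because one row sum is then replaced by a single entry.

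(a) Two copies are independent unless they share an edge, in which case their union is connected. The squared size of a ball is at most the number of pairs of short paths from its centre. The counting bound gives all the claims.

(b) Take two paths with the same start and an acyclic union. They agree for $a$ steps and are disjoint afterwards. Summing over all maps of these shapes gives the main term. For unions with cycles and for non-injective maps, use $2|f_ug_v|\le f_u^2+g_v^2$ and root the count at the endpoint $u$ or $v$.

(c) Two distinct paths with the same endpoints have a cycle in their union.

(d) The entries of $\mathbb EZ_tf-N^tf$ are $O(\kappa)$. As in (a), the covariance matrix of $Z_tf$ has bounded absolute row sums, hence bounded norm. The expectation is therefore $O(\operatorname{tr}N'^2+\kappa^2)=O(\kappa)$. ∎

**Lemma 9.** *Consider the splitting model and fix $t\ge 1$. Uniformly in $i\ne j$, the joint law of $\sigma$ and the balls of radius $t$ around $i,j$ in $G_B$ is within $o(1)$ in total variation of the following law: independent trees $T_i,T_j$ cut at depth $t$, with independent uniform labels on all other nodes.*

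*Consequently, let $\psi_i$ be a uniformly bounded function of the labelled ball around $i$, with mean $\bar\psi_i$ on $T_i$. Then $\langle\mathbf 1,\psi-\bar\psi\rangle$ and $\|M(\psi-\bar\psi)\|$ tend to zero in probability.*

*Proof.* Under the tree law, the size of the forest is tight, and its types are distinct with probability $1-O(\kappa)$. Fix such a forest $T$ with at most $k$ nodes, and fix $\sigma$. Its probability under the tree law is
$$2^{-n}\prod_{uv\in T}M_B(u,v)\ \exp\Big(-\sum_{u\text{ interior}}(M\mathbf 1)_u\Big).$$
Under the graph law, the exponential is replaced by the product of $1-M_B(u,v)$ over the other pairs that meet the interior. The ratio of the two probabilities is
$$\exp\Big(-\theta\sum_{u\text{ interior}}\sigma_u\sum_{v\notin T}M_{uv}\sigma_v+O(k^2\kappa)\Big).$$
Under the tree law, given the labelled forest, the double sum is centred and has variance at most $k^2D\kappa$. So the ratio tends to one in probability, which proves the first claim.

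It follows that $\mathbb E(\psi_i-\bar\psi_i)(\psi_j-\bar\psi_j)=o(1)$ uniformly in $i\ne j$. Expanding the two squares proves the second claim. ∎

Independent marks may be attached to the edges in Lemma 9. In particular, it applies to $G_0$ with trees generated by $\beta M$.

### A.3 Proof of Lemma 1

Let $|F|_*$ be the largest absolute row or column sum. This norm is submultiplicative and dominates $\|F\|$. We first show that for every $\varepsilon_1>0$ there are an estimate $\hat F$, using batches of arbitrarily small total length, and a constant $L$ with the following properties. On ideal batches, conditionally on the past and for large $n$:

1. $|\mathbb E\hat F-F|_*\le\varepsilon_1$;
2. $|\hat F|_*\le L$;
3. adding or deleting one edge changes $\hat F$ by a matrix whose absolute entries sum to at most $L$.

To estimate $M_A$ or $M_B$, keep only the isolated edges of a batch of length $\eta$, and divide their adjacency matrix by $\eta$. Each entry has the desired mean up to a factor $1+O(\eta+\kappa)$. The kept edges form a matching, and one change affects at most two of them. So the properties hold for small $\eta$, with $L=4/\eta$.

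The identity estimates itself. For linear combinations and products, combine estimates built from separate batches. For $\operatorname{Diag}(\operatorname{diag}FXF^T)$, use $\operatorname{Diag}(\operatorname{diag}\hat FX\hat F'^T)$ with two separately built estimates. Independence, submultiplicativity and the bound on the entries of $X$ preserve the three properties.

Take $\varepsilon_1=\varepsilon/(4\Gamma)$. Then the bias contributes at most $\varepsilon/4$ to $|\operatorname{tr}(\hat F-F)X|$. By property 3 and $|X_{ij}|\le K^2$, passing from ideal to actual batches contributes $o_P(1)$, uniformly in $X$. It remains to treat $\Xi=\hat F-\mathbb E\hat F$ on ideal batches. Its norm is at most $2L$.

Let $\mathcal N$ be a $\delta$-net of $\{Zu:\|u\|\le\sqrt2\}$ as in (5). Write a bar for clipping at level $K'=2K^2/\delta$. For $z\in\mathcal N$, one edge changes $\langle\bar z,\Xi\bar z\rangle$ by at most $LK'^2/n$. By (6), its modulus exceeds $\varepsilon/4$ with probability at most $2e^{-cn}$, where $c>0$ does not depend on $Z$. If $\zeta$ is small enough, a union bound shows that whp
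$$|\langle\bar z,\Xi\bar z\rangle|\le\varepsilon/4\quad\text{for all }z\in\mathcal N.$$

On this event take any feasible $X=[Z,\delta I]U[Z,\delta I]^T$. Let $(u,u')$ be the sign rounding of $U$, and put $y=Zu+\delta u'$. By (1),
$$\mathbb E\,yy^T=X,\qquad\|u\|^2+\|u'\|^2\le2,\qquad\mathbb E\|y-\bar y\|^2\le3K^4/K'^2\le\delta^2,$$
where the expectations are over the signs. Let $z\in\mathcal N$ be nearest to $Zu$. Then $\|\bar y-\bar z\|\le\|y-z\|\le3\delta$, so $\mathbb E\|y-\bar z\|^2\le16\delta^2$. By Cauchy–Schwarz,
$$|\operatorname{tr}\Xi X|=|\mathbb E\langle y,\Xi y\rangle|\le\varepsilon/4+8L\delta\,(2\sqrt\Gamma+4\delta).$$
Choose $\delta_0$ so that the last term is at most $\varepsilon/4$. This choice does not involve $K$. ∎

### A.4 Proof of Lemma 2

Put $N=\beta M_B$. By Lemma 8(a) and (c), $\operatorname{tr}Z_\ell^2\le(\beta d)^\ell+o_P(1)$, which gives the first claim.

Let $v_t=N^{-t}\Pi v$, with the inverse taken on the range of $\Pi$. Then $\|v_t\|\le(\beta\mu)^{-t}$. Approximate $s^{-t}$ by a polynomial $p$ on $\beta\mu\le|s|\le\beta d$. The vector $p(N)v$ has bounded entries, and for large $n$ it is as close to $v_t$ as we wish.

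For vectors with bounded entries, Lemma 8(a) shows that the formula in Lemma 8(b) holds without the expectation, up to $o_P(1)$. Since $\mathbb E\|Z_tf\|^2\le C_t\|f\|^2$, this statement and Lemma 8(d) extend by approximation to linear combinations of bounded vectors and the $v_t$. With $x_t=Z_tv_t$ we obtain
$$\langle x_s,x_t\rangle=\sum_{a=0}^{\min(s,t)}\langle N^a\mathbf 1,v_a^2\rangle+o_P(1),\qquad0\le\langle N^a\mathbf 1,v_a^2\rangle\le\lambda^a.$$
Hence whp $\|x_\ell\|^2\le1/(1-\lambda)$. For $\ell\ge t$ we also get
$$\|x_\ell-x_t\|^2\le\sum_{a>t}\lambda^a+o_P(1).$$
By Lemma 8(d), $M_A(x_\ell-v)$ and $M_B(x_\ell-v)$ have norms $o_P(1)$.

Fix $t$ with $\sum_{a>t}\lambda^a<\delta^2/9$. Fix a polynomial such that $f=p(N)v$ satisfies $\|x_t-Z_tf\|\le\delta/3$ whp. By Lemma 8(a), $\|Z_tf\|_4$ is whp bounded by a constant. So there is a $K$ for which $Z_tf$ is whp within $\delta/3$ of $[-K,K]^n$. None of these choices involves $\ell$.

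For every fixed $\ell\ge t$, the vector $x_\ell$ is therefore whp within $\delta$ of this cube. Moreover $x_\ell=Zu$ with $u=(\beta\mu)^\ell v_\ell$ and $\|u\|\le1$. The clipping of $x_\ell$ at level $K$ is the required witness. ∎

### A.5 Proof of Lemma 3

(a) For $r>\rho$ and even $t\ge2$, we have $s^2\le r^2+r^{2-t}s^t$ for all real $s$. As $M$ has nonnegative entries, every $q\in[0,1]^n$ satisfies
$$\|Mq\|^2\le r^2\|q\|^2+r^{2-t}\langle\mathbf 1,M^t\mathbf 1\rangle.$$
Let $n\to\infty$, then $t\to\infty$, then $r\downarrow\rho$. This shows that $\|aMq\|^2\le\|q\|^2+o(1)$, uniformly in $q$.

By (4), $(aMq_t)^2=\log^2(1-q_{t+1})\ge q_{t+1}^2+q_{t+1}^3$. So $c_t=\limsup_n\|q_t\|$ satisfies $c_{t+1}^2+c_{t+1}^3\le c_t^2$, which forces $c_t\to0$.

(b) Put $u_j=\langle\mathbf 1,(aM)^j(I+aM)\mathbf 1\rangle$. Then $u_0\le D+1$, and $u_k\ge D+2$ for large $n$. So $u_{j+2}-u_j\ge1/k$ for some even $j\le k-2$. The vector $f=(aM)^{j/2}(I+aM)\mathbf 1$ has entries in $[0,C]$, where $C=(1+D)^k$, and
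$$\langle f,(aM-I)f\rangle=u_{j+2}-u_j\ge1/k .$$

On $[0,1]^n$ define
$$J(q)=\tfrac a2\langle q,Mq\rangle-\langle\mathbf 1,\Psi(q)\rangle,\qquad\Psi(s)=s+(1-s)\log(1-s)\le\tfrac12(s^2+s^3).$$
With $\varepsilon=1/(2kC^3)$ we get $J(\varepsilon f)\ge\varepsilon^2/(4k)$.

Let $q^*$ maximize $J$. The $i$th partial derivative is proportional to $a(Mq)_i+\log(1-q_i)$. It is nonnegative at $q_i=0$ and tends to $-\infty$ as $q_i\to1$, so it vanishes at $q^*$. Thus $q^*$ is a fixed point of (4). By monotonicity $q_t\ge q^*$, and so $\langle q_t,Mq_t\rangle\ge2J(q^*)\ge\varepsilon^2/(2k)$. ∎

### A.6 Proof of Lemma 4

The graph $G_A$ is independent of $(\sigma,G_B)$. Fix $i\ne j$ and reveal all labels except those interior to their two balls of radius $t$. Given the balls, the remaining edges depend only on revealed labels. Under the tree law of Lemma 9, the two roots then have independent posteriors. Hence
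$$\mathbb E\,\hat\sigma_i\hat\sigma_j\sigma_i\sigma_j\le\alpha_t(i)\alpha_t(j)+o(1),$$
uniformly in $i\neq j$. Summing with weights $M_{ij}$ gives the first claim.

For the second claim, consider two conditionally independent symmetric observations of a uniform sign. The moduli $x,y$ of their posterior means are independent. By Bayes' rule, the second moment $\chi$ of the combined posterior mean satisfies
$$1-\chi=\mathbb E\frac{(1-x^2)(1-y^2)}{1-x^2y^2}\ge(1-\mathbb Ex^2)(1-\mathbb Ey^2).$$
Given the tree, let $\chi(u)$ be the second moment of the posterior mean of $\sigma_u$ given its descendants at depth $t$. Passing to the parent multiplies a posterior mean by $\theta$. Therefore
$$1-\chi(u)\ge\prod_{v\text{ child of }u}(1-\theta^2\chi(v)).$$
Averaging over the Poisson offspring, the vector $\bar\chi_t$ of expected root values satisfies $\bar\chi_{t+1}\le\mathbf 1-\exp(-\theta^2M\bar\chi_t)$. Thus $\alpha_t^2\le\bar\chi_t\le q_t$. ∎

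### A.7 Proof of Lemma 5

Put $a=\theta^2\big(\frac{D+2}{D+3}\big)^{1/k}$, $\beta=\sqrt a/\theta$ and $b=\theta\sqrt a$. Then $\beta<1$, $b<\theta^2$, $\beta b=a$ and $a^kw_k>D+2$. In particular $\beta\theta^2\rho>a\rho>1$.

Let $f(u)$ be the flow from $i$ through a node $u$ at depth $t$. Induction gives $f(u)\le b^ts(u)\le b^t$. The flows at depth $t$ sum to at most one, so their squares sum to at most $b^t$. Hence $\operatorname{tr}ZZ^T\le(b/\theta^2)^\ell$, which tends to zero with $\ell$.

Condition on the shape of the Poisson tree generated by $\beta M$. Then
$$Y_t=\theta^{-t}\sum_{u\text{ at depth }t}f(u)\,\sigma_u\sigma_i$$
is a martingale with $Y_0=s(i)$ and $Y_\ell=\sigma_i(Z\sigma)_i$. Its $t$th increment is a sum of conditionally independent centred terms with ranges of length $2\theta^{-t}f(u)$. By Hoeffding's lemma, $Y_\ell-Y_0$ is subgaussian with variance proxy at most $\sum_t(b/\theta^2)^t$. So $\mathbb EY_\ell^4$ is bounded uniformly in $i$ and $\ell$.

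Let $\phi_\ell(i)=\mathbb EY_\ell=\mathbb Es(i)$. Lemma 9 gives a constant $\Gamma$, independent of $\ell$, such that whp $\|Z\sigma\|_4^2\le\Gamma$. It also gives $\|M(\sigma\,Z\sigma-\phi_\ell)\|=o_P(1)$. Clipping $Z\sigma$ at level $\Gamma/\delta$ produces the witness.

For numbers $z_j\in[0,1]$ we have $\min(1,\sum_jz_j)\ge1-\prod_j(1-z_j)$. Averaging over the offspring gives $\phi_{\ell+1}\ge\mathbf 1-\exp(-aM\phi_\ell)$, with $\phi_0=\mathbf 1$. So $\phi_\ell\ge q_\ell$, and Lemma 3(b) gives $\langle\phi_\ell,M\phi_\ell\rangle\ge c$.

If the row sums are equal, $\phi_\ell$ is a constant vector. Its value is at least $\sqrt{c/D}$ and depends on $M$ only through the row sum. Divide the filter by this value and enlarge $\Gamma$ by the factor $D/c$. ∎

### A.8 Proof of Lemma 6

We use the approachability argument of Blackwell (1956). Run Algorithm 1 for $R$ rounds with the same $G_0$ and fresh batches in each round. Replace $\operatorname{tr}X\le\Gamma$ by the stronger convex constraint $\|\operatorname{diag}X\|\le\Gamma$, which the witnesses of Lemma 5 satisfy.

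For the output $X_r$ of round $r$ put
$$e_r=\operatorname{diag}(SX_rS),\qquad s_r=\operatorname{tr}(S^2-S^3)X_r\ge0,\qquad g_r=\sum_{r'<r}(\mathbf 1-e_{r'}).$$
Since $0\le e_r\le P\operatorname{diag}X_r$, we have $\|e_r\|\le\Gamma$. In round $r$ use the accessible matrix
$$F_r=S\operatorname{Diag}(g_r)S-R(S^2-S^3).$$
The entries of $g_r$ are bounded by a constant fixed in the earlier rounds.

The witness of Lemma 5 has a field $m$ with $\|m-\mathbf 1\|\le2\delta$. Its value is $\langle g_r,m^2\rangle-R\,\mathcal E(m)$, which is at least $\langle g_r,\mathbf 1\rangle-\frac12$ if this round's $\delta$ is small. Apply Lemma 1 with accuracy $\frac14$, and choose this round's $\ell$ accordingly. By (2), whp
$$\langle g_r,\mathbf 1-e_r\rangle+Rs_r\le1 .$$
Therefore
$$\|g_{r+1}\|^2+2Rs_r\le\|g_r\|^2+C,\qquad C=2+(1+\Gamma)^2 .$$
Sum over $r$ and put $X=\frac1R\sum_rX_r$. This gives
$$\|\mathbf 1-\operatorname{diag}(SXS)\|^2+2\operatorname{tr}(S^2-S^3)X\le C/R,$$
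and it suffices to take $R$ large. ∎

### A.9 Proof of Lemma 7

Given $X$ and $\sigma$, the variable $m_i$ is a centred Gaussian with variance $(SXS)_{ii}$, and $\mathcal E(m)$ has mean $\operatorname{tr}(S^2-S^3)X\le2\Gamma$. The first two claims follow from Lemma 6. We also have $\mathbb E\|y\|_4^4\le3\Gamma^2$.

We will use the following consequence of Lemma 8(a) and Cauchy–Schwarz. For any random set $V$ of nodes, even one that depends on the graph, and a uniform node $i$,
$$\Pr(\text{the ball of radius }t\text{ around }i\text{ meets }V)\le C_t\sqrt{\mathbb E|V|/n}.\tag{7}$$
Write
$$z_u-m_i\omega_u^h=(\beta d\theta)^{-h}\sum_{j\in\mathcal D_u}\sigma_j(m_j-m_i)+(\beta d\theta)^{-h}\sum_{j\in\mathcal D_u}(\xi_j-\sigma_jm_j).\tag{8}$$

**The first sum.** The field depends on $G_B$, so we need a uniform bound. Put
$$f(z)=\tfrac1n\sum_{\{j,j'\}\in G_B}\min(1,|z_j-z_{j'}|).$$
For fixed $z$ and $\sigma$, its mean is at most $d\sqrt{2\mathcal E(z)}$.

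Since $\operatorname{tr}P^2=O(\kappa)$, the set $\{Px:\|x\|\le r\}$ has a deterministic $\delta$-net of size $e^{o(n)}$ for any fixed $r,\delta$. By (6), whp $f(z)\le d\sqrt{2\mathcal E(z)}+\delta$ on the whole net. The function $\sqrt{\mathcal E}$ is $\sqrt2$-Lipschitz. The Lipschitz constant of $f$ is at most the norm of the degree vector, which is tight. Since $\|y\|$ is also tight,
$$f(m)\le d\sqrt{2\mathcal E(m)}+o_P(1).$$

Thus, as $n\to\infty$ and then $\varepsilon\to0$, the edges across which $m$ changes by more than any fixed amount meet a vanishing fraction of the nodes. Apply (7) with $t=k+h$. For fixed $h$, the first sum in (8) tends to zero in probability, simultaneously for all $u$.

**The second sum.** On ideal batches, the conditional mean of $\xi$ is $Sy=\sigma m$, up to a vector of norm $O(\kappa)\|y\|$. The ideal and actual vectors $\xi$ differ at $o(n)$ nodes in expectation. By (7), both discrepancies are negligible as $n\to\infty$. We may therefore replace $\xi-\sigma m$ by the conditionally centred ideal vector $\xi^\circ$.

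For a vector $c$ determined by the past, independence of the edges gives
$$\mathbb E\Big[\Big(\sum_jc_j\xi_j^\circ\Big)^2\ \Big|\ \text{past}\Big]\le C\sum_jc_j^2\,(My^2)_j,$$
with $C$ independent of $h$ and $\varepsilon$.

Consider any node $u$ whose ball of radius $h$ in $G_0$ is a tree. For each neighbour $v$ of $u$ in $G_0$, let $\nu_{uv}$ be $(\beta d\theta)^{-h}$ times the sum of $\xi^\circ$ over the nodes at depth $h$ in the branch of $v$. Then
$$\mathbb E\,\frac1n\sum_{u,v}\nu_{uv}^2\le C(\beta d\theta)^{-2h}\,\mathbb E\langle Z_h\mathbf 1,My^2\rangle .$$
Since $\|M_B\mathbf 1-d\mathbf 1\|=o_P(1)$, Lemma 8(b) gives
$$\mathbb E\|Z_h\mathbf 1\|^2\to\sum_{a=0}^h(\beta d)^{2h-a}\le C(\beta d)^{2h}.$$
By Cauchy–Schwarz, $\mathbb E\frac1n\sum_{u,v}\nu_{uv}^2\le C(\beta d\theta^2)^{-h}+o(1)$, again with $C$ independent of $h$ and $\varepsilon$.

The expected number of edges is $O(n)$, so $\mathbb E\frac1n\sum_{u,v}|\nu_{uv}|$ tends to zero in the stated order of limits. The second sum in (8), with $\xi^\circ$ in place of $\xi-\sigma m$, has modulus at most $\sum_v|\nu_{uv}|$. Applying (7) with $t=k$ shows that its maximum over the nodes $u$ at depth $k$ tends to zero in probability. ∎
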